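# A nearly quadratic lower bound for black-box estimation of the spectral gap of a trace-class Markov operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral gap of a trace-class data augmentation chain can be estimated by drawing from, and evaluating, the two conditional densities that define the chain. Existing methods of this kind are expensive, and this paper determines how much of the expense is unavoidable in the worst case. Consider chains whose conditional densities are at most $B$ times known importance densities, so that the trace is at most $B$. For every $\epsilon>0$ there is an $\eta>0$ with the following property. For any fixed $\delta_0\in(0,1/2]$ and all large $B$, deciding whether the gap is at least $\delta_0$ or at most $(1-\eta)\delta_0$ requires more than $B^{2-\epsilon}$ draws and evaluations. The bound covers all randomized adaptive procedures, and it holds even when the stationary distribution is known to be uniform. A random matrix estimator attains any fixed accuracy with $O(B^2\log^2B)$ evaluations, so the exponent 2 is sharp. The hard chains have trace of order $B$ and are built from random lifts of regular graphs.

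## 1 Introduction

The spectral gap of a reversible Markov chain controls its rate of convergence and the asymptotic variance of its ergodic averages. It is therefore a natural measure of the quality of a Markov chain Monte Carlo algorithm. On a continuous state space it can rarely be calculated, and one would like to estimate it by simulation.

Qin, Hobert and Khare (2019) showed how to do this for data augmentation (DA) chains with trace-class operators. They bound the second largest eigenvalue by power sums of the eigenvalues, and estimate these sums by importance sampling. Their method uses the chain only through draws from its two conditional densities and evaluations of those densities. They report that it is costly, and that it deteriorates as the dimension grows. The trace enters their variance calculation, and it can grow exponentially with the dimension. The power of the trace that appears in the cost is thus of central importance.

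In this paper, we find the best power available to any method with this kind of access. Let $B$ be a bound on the importance weights, and hence on the trace. For every $\epsilon>0$, there is a small relative accuracy, not depending on $B$, at which every procedure needs more than $B^{2-\epsilon}$ operations in the worst case once $B$ is large. The procedure may be adaptive, may run the chain from any point for any length of time, and may draw exactly from the stationary distribution. Conversely, $O(B^2\log^2B)$ operations suffice for any fixed accuracy. The lower bound concerns black-box procedures, and leaves room for methods that exploit the formulas of a particular model.

Several lower bounds are known for related problems. Hsu et al. (2019) and Wolfer and Kontorovich (2019) bound the length of a single trajectory needed to estimate the gap of a finite chain. For a uniform target and a fixed gap and accuracy, their bounds are linear in the number of states, up to logarithms. For adaptive exploration of a bounded-degree graph on $n$ vertices, Goldreich and Ron (2002) proved a bound of order $n^{1/2}$ for testing expansion, and Chiplunkar et al. (2018) raised the exponent above $1/2$. Vertices have visible names in that model, so the whole graph can be read at linear cost. Jin et al. (2023) and Peng et al. (2026) give bounds for estimating the spectral density from non-adaptive random walks, but these depend only on the accuracy. We know of no earlier bound for our problem that grows like a power of the trace greater than one.

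The closest precedent for our construction is the noisy parities problem of Chiplunkar et al. (2018). It has also been combined with graph lifts by Melissaris (2026) and Peng and Shen (2026). Two further ingredients are needed here. First, on a continuous state space the vertices of the graph can be made anonymous, and we show that discovering a cycle then costs nearly $B$ operations. Second, we show that nearly $B$ cycles must be discovered. The upper bound is a routine variant of the random matrix method of Koltchinskii and Giné (2000), which Chakraborty and Khare (2019) adapted to DA chains.

Section 2 defines the problem and states the main theorem. Section 3 collects facts about random regular graphs, and Section 4 uses these graphs to construct the hard chains. The theorem is proved in Section 5. In Section 6 it is compared with the cost of two estimators. Two of the longer proofs are given in the appendix.

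## 2 Data augmentation operators and black-box procedures

Let $\pi_{U,V}$ be a probability density function (pdf) on $S_U\times S_V$ with respect to $\mu\times\nu$. Both measure spaces are $\sigma$-finite and countably generated, and the marginals $\pi_U$ and $\pi_V$ are positive. The DA chain has transition density
$$
p(u,u')=\int_{S_V}\pi_{U|V}(u'|v)\,\pi_{V|U}(v|u)\,\nu(dv).
$$
Its Markov operator $P$ on $L^2(\pi_U)$ is non-negative. It is trace-class exactly when $s_1=\int p(u,u)\,\mu(du)$ is finite, and $s_1$ is then its trace (Qin, Hobert and Khare, 2019). Write $1=\lambda_0\ge\lambda_1\ge\cdots$ for the eigenvalues, $s_k=\sum_i\lambda_i^k$ for their power sums, and $\delta=1-\lambda_1$ for the spectral gap.

Let $\mathcal C(B)$ be the class of Harris ergodic DA chains supplied with known positive pdfs $\psi$ and $\omega$ such that
$$
\pi_{U|V}(u|v)\le B\,\psi(u),\qquad \pi_{V|U}(v|u)\le B\,\omega(v)\qquad\text{for all }u,v. \tag{1}
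$$
Condition (1) says that the summands of both Monte Carlo estimators of Qin, Hobert and Khare are bounded by $B$. It implies $s_1\le B$, as well as both of their conditions for finite variance.

A *procedure* is a randomized algorithm that learns about the chain through two kinds of *operation*:

1. Draw from $\pi_{V|U}(\cdot|u)$ or $\pi_{U|V}(\cdot|v)$ at a point of its choice.
2. Evaluate $\pi_{V|U}(v|u)$ and $\pi_{U|V}(u|v)$ at a pair of its choice.

Each choice may depend on everything observed so far. All other computation is free, including drawing from $\psi$ and $\omega$. A procedure *decides* between two hypotheses on a class if it is correct with probability at least $2/3$ for every chain in the class that satisfies one of them. Its *cost* is the largest number of operations that it may perform.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let $\epsilon\in(0,1)$, $\eta=e^{-c/\epsilon}$ and $\delta_0\in(0,1/2]$. For all sufficiently large $B$, every procedure that decides between*
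$$
\delta\ge\delta_0\qquad\text{and}\qquad\delta\le(1-\eta)\delta_0 \tag{2}
$$
*on $\mathcal C(B)$ has cost greater than $B^{2-\epsilon}$. This remains true on the subclass in which $S_U=S_V=[0,1)$, the pdfs $\pi_U,\pi_V,\psi,\omega$ are all uniform, and $s_1\ge B/5$.*

## 3 Random regular graphs

Put $\rho=\epsilon/3$ and $c_0=180000$, and let $d$ be the smallest even integer with $d\ge c_0^{64/\rho}$. These numbers stay fixed while $n=\lfloor B/2\rfloor$ tends to infinity. We write "whp" for "with probability tending to one". Set
$$
m=dn,\qquad L=\lceil\log^2n\rceil,\qquad K=8\log_dn,\qquad\tau=c_0/d,\qquad\theta=5/\sqrt d.
$$

Give each of the vertices $1,\dots,n$ a set of $d$ half-edges, called *ports*. A *pairing* $G$ of all $m$ ports defines a $d$-regular multigraph. For a full or partial pairing $H$, let $|H|$ be its number of edges and $A_H$ its adjacency matrix. Define
$$
\Lambda(G)=\|A_G-(d/n)\mathbf 1\mathbf 1^T\|.
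$$
If $H\subset G$, then $A_H$ is dominated entrywise by the restriction of $A_G$ to at most $2|H|$ vertices. Hence
$$
\|A_H\|\le\Lambda(G)+2d|H|/n. \tag{3}
$$

We use two published results.

**(F1)** A uniformly random pairing is simple with probability tending to a positive limit. Whp, it satisfies $\Lambda(G)\le2\sqrt{d-1}+o(1)$, and each ball of radius $\lfloor\frac15\log_{d-1}n\rfloor$ contains at most one cycle. The eigenvalue bound is Friedman's (2008) theorem. For pairings, see Bordenave (2020, equation (7), Theorem 2 with the Ihara–Bass formula, and Lemma 9).

**(F2)** Take any sequence of simple $d$-regular graphs with this property of balls, and give the edges independent uniform signs. Whp, the signed adjacency matrix has norm at most $2\sqrt{d-1}+o(1)$ (Mohanty, O'Donnell and Paredes, 2020).

Call $G$ *typical* if it is simple, has the property of balls in (F1), satisfies $\Lambda(G)\le2\sqrt d$, and its cycles $C$ satisfy
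$$
\sum_{|C|\le6L}|C|(d-1)^{-|C|}\le L^2,\qquad
\sum_C(2d)^{-|C|}\le\log\log n,\qquad
\sum_{|C|\le K}|C|\tau^{|C|}\le n^{\rho/4}. \tag{4}
$$
Cycles have no repeated vertices. In a multigraph they include loops and double edges.

**Proposition 2.** *For large $n$, the proportion of pairings that are typical is bounded away from zero.*

*Proof.* The expected number of cycles of length $k$ is
$$
\frac{n(n-1)\cdots(n-k+1)\,d^k(d-1)^k}{2k\,(m-1)(m-3)\cdots(m-2k+1)}\le\frac{(d-1)^k}{k}.
$$
The three sums in (4) therefore have expectations at most $6L$, $1$ and $2c_0^K\le2n^{\rho/8}$. By Markov's inequality, (4) holds whp. Now apply (F1). ∎

It is also convenient to have a larger class that is stable under conditioning. Let $\mathcal G$ be the set of pairings with $\Lambda(G)\le9\sqrt d$. A walk is *non-backtracking* if it never leaves a vertex through the port by which it has just arrived.

**Proposition 3.**

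*(a) Let $G\in\mathcal G$ and $\ell\ge L$. The number of non-backtracking walks with $\ell$ edges and prescribed first and last ports is $(d-1)^{\ell-1}m^{-1}\{1+O(n^{-2})\}$, uniformly in $G$, $\ell$ and the ports.*

*(b) Let $H$ be a partial pairing with $|H|\le n^{1-\rho}$ and $\|A_H\|\le3\sqrt d$. A uniformly random completion of $H$ lies in $\mathcal G$ whp, uniformly in $H$.*

*Proof.* (a) Consider three matrices indexed by ports. Let $\Pi$ be the permutation matrix of the pairing. Let $S$ move a port to a uniformly chosen different port of the same vertex, and let $E$ average over the ports of a vertex. The required number is $(d-1)^{\ell-1}$ times an entry of $(\Pi S)^{\ell-1}\Pi$.

All three matrices are symmetric and stochastic, and $\|S-E\|=1/(d-1)$. On vectors with sum zero, $\|E\Pi E\|=\Lambda(G)/d$, and so
$$
\|S\Pi S\|\le 9/\sqrt d+2/(d-1)\le1/4.
$$
Each entry of $(\Pi S)^{\ell-1}\Pi$ is thus within $2^{2-\ell}$ of $1/m$.

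(b) Draw a uniform pairing $G'$, and delete the set $H'$ of its edges that use a port of $H$. Insert $H$, and pair the leftover ports uniformly at random, calling the new edges $H''$. The law of the result is invariant under permutations of the ports outside $H$. It is therefore a uniform completion of $H$.

Whp $\Lambda(G')\le2\sqrt d$, and then $\|A_{H'}\|\le3\sqrt d$ by (3). A port is left over only if $G'$ pairs it with a port of $H$. With $k=\lfloor\sqrt d\rfloor$, the probability that some vertex has $k$ leftover ports is at most
$$
n2^d\{2|H|/(m-2d)\}^k=O(n^{1-\rho k})=o(1).
$$
Thus $\|A_{H''}\|\le\sqrt d$ whp. The triangle inequality gives $\Lambda\le(2+3+3+1)\sqrt d$ for the completion. ∎

## 4 A family of hard chains

Let $G$ be typical. Call an edge $e$ *heavy* if
$$
\sum_{C\ni e,\ |C|\le K}\tau^{|C|}>n^{-1+\rho/2}.
$$
By (4), the set $F$ of heavy edges has at most $n^{1-\rho/4}$ elements. We consider two laws for signs $J_e\in\{-1,1\}$ on the edges of $G$.

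- Under the *null law*, the signs are independent and uniform.
- Under the *planted law*, $J_{xy}=\sigma_x\sigma_y\xi_{xy}$, where all the factors are independent signs. Each $\sigma_x$ is uniform. The mean of $\xi_e$ is $\theta$ for $e\notin F$, and zero for $e\in F$.

The *lift* $\tilde G$ has vertex set $\{1,\dots,n\}\times\{-1,1\}$. It joins $(x,s)$ to $(y,sJ_{xy})$ whenever $xy$ is an edge of $G$. Its adjacency matrix $\tilde A$ has the eigenvalues of $A_G$ together with those of the signed adjacency matrix $A_J$.

Define $\gamma\in(0,1/2]$ by $\gamma(1-3/\sqrt d)=1-\sqrt{1-\delta_0}$, and put
$$
M=(1-\gamma)I+\gamma\tilde A/d.
$$
Divide $[0,1)$ into $N_0$ equal cells, where $N_0$ is a large multiple of $2n$. Let $\chi$ label the cells with vertices of $\tilde G$, using each label equally often. Our DA chain is given by
$$
\pi_{U,V}(u,v)=2n\,M(\chi(u),\chi(v)). \tag{5}
$$
Both marginals are uniform, and (1) holds with uniform $\psi$ and $\omega$. The matrix $M$ is non-negative definite, and the nonzero eigenvalues of $P$ are those of $M^2$. In particular, $s_1\ge2n(1-\gamma)^2\ge B/5$ for large $B$.

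From now on, $G$ is uniform among typical pairings, $J$ follows one of the two laws, and $\chi$ is an independent uniformly random labelling.

**Proposition 4.** *Under either law, the chain (5) is Harris ergodic whp. Under the null law, $\delta\ge\delta_0$ whp. Under the planted law, $\delta\le\{1-1/(2\sqrt d)\}\delta_0$ whp.*

*Proof.* The lift of a connected graph is disconnected only if $J_{xy}=\sigma'_x\sigma'_y$ on every edge, for some signs $\sigma'$. This has probability at most $2^n(3/4)^{m/2}=o(1)$. When the lift is connected, some power of $M$ is strictly positive, and the chain is Harris ergodic.

Let $\zeta$ be the second largest eigenvalue of $\tilde A/d$. Then $\delta=z(2-z)$, where $z=\gamma(1-\zeta)\in[0,1]$. Likewise $\delta_0=z_0(2-z_0)$, where $z_0=\gamma(1-3/\sqrt d)<0.3$. Under the null law, (F2) gives $\zeta\le3/\sqrt d$ whp, so $\delta\ge\delta_0$.

Under the planted law,
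$$
\frac{\sigma^TA_J\sigma}{dn}=\frac2m\sum_e\xi_e\longrightarrow\theta
$$
in probability. Hence $\zeta\ge4/\sqrt d$ whp, which gives $z\le(1-1/\sqrt d)z_0$. By monotonicity and concavity of $z(2-z)$,
$$
\delta\le\delta_0-z_0(2-2z_0)/\sqrt d\le\delta_0-\delta_0/(2\sqrt d).\qquad∎
$$

A procedure never sees the label of a point. It can only compare the labels of two points. We now make this precise.

Let $T$ be the infinite $d$-regular tree with root $o$. A *covering* is a graph map that sends the half-edges at each vertex bijectively to those at its image. Let $f:T\to G$ be a uniformly random covering with $f(o)=1$, constructed outward from the root. For $a\in T$, let $\tilde f(a)=(f(a),s)$, where $s$ is the product of the signs along the image of the path from $o$ to $a$. Then $\tilde f$ is a covering into $\tilde G$.

An *observer* is a randomized algorithm that adaptively makes *tests* of the form "is $\tilde f(a)=\tilde f(b)$?" for vertices $a,b$ of $T$, at any depth. It receives no other information.

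**Proposition 5.** *Take a procedure of cost $Q_0$. If $N_0$ is large enough in terms of $n$ and $Q_0$, there is an observer making at most $(d+1)Q_0$ tests whose output is within $o(1)$, in total variation, of the procedure's output on (5). The same observer works under both laws.*

*Proof.* Condition on $(G,J)$ with $\tilde G$ connected. Call a cell visited once the procedure has specified or received a point in it. At most $2Q_0$ cells are visited. Given the past and the labels of the visited cells, the remaining labels are uniformly arranged. Up to a total error that vanishes as $N_0\to\infty$, the following statements therefore hold.

1. An unvisited cell specified by the procedure has an independent uniform label.
2. A conditional draw at a point with label $x$ returns a uniform point in the unvisited cells. Independently of that point, its label has law $M(x,\cdot)$.

The observer imitates this by attaching a vertex $a\in T$ to each visited cell, and treating $\tilde f(a)$ as its label. In the first case it uses the endpoint of a long lazy random walk from $o$. The image of this endpoint can be made as nearly uniform as we wish. In the second case it keeps the current vertex with probability $1-\gamma$, and otherwise moves to a uniform neighbour.

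To evaluate (5) at points attached to $a$ and $b$, it tests $b$ against $a$ and against the $d$ neighbours of $a$. ∎

## 5 Coincidences and parity queries

A *parity query* asks for $J_X=\prod_{e\in X}J_e$, where $X$ is a set of edges. Put
$$
r=\lceil n^{1-2\rho}\rceil,\qquad R=150Lr.
$$
The next result says that nearly $n$ tests are worth only about one parity query.

**Proposition 6.** *For any observer making at most $Q=O(n^{2-3\rho})$ tests, there is a randomized algorithm that is given $(G,f)$, makes at most $R$ parity queries, and either answers all the observer's tests correctly or aborts. Under the null law, it aborts with probability $o(1)$.*

The proof is in Appendix A. It remains to show that $R$ parity queries cannot separate the two laws. The main difficulty is adaptivity. We handle it with a weighted form of the inductive proof of Bonami's (1970) fourth moment inequality.

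**Proposition 7.** *A deterministic decision tree reads coordinates of a finite vector $J$ of independent uniform signs. Let $I$ be the random set of coordinates read. For each set $X$ of coordinates, take $a_X\in\mathbb R$ and $t_X\ge0$, with $a_X=0$ whenever $t_X=0$. With the convention $0/0=0$,*
$$
\mathbb E\,\frac{\big(\sum_{X\subset I}a_XJ_X\big)^4}{\sum_{X\subset I}t_X}\le\sum_X9^{|X|}\frac{a_X^4}{t_X}.
$$

*Proof.* Use induction on the depth of the tree. At depth zero, the left side is the term $X=\emptyset$ on the right.

Otherwise, suppose that the first coordinate read is $e$ and that its value is $s$. Apply the induction hypothesis to the remaining tree, with coefficients $a_X+sa_{X\cup\{e\}}$ and weights $t_X+t_{X\cup\{e\}}$ for $e\notin X$. Average over $s$. The claim follows term by term from
$$
\frac12\sum_{s=\pm1}(a+sa')^4\le(a^2+3a'^2)^2\le(t+t')\Big(\frac{a^4}{t}+\frac{9a'^4}{t'}\Big),
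$$
where the last step is the Cauchy–Schwarz inequality. ∎

**Proposition 8.** *Fix a typical $G$. For any randomized algorithm making at most $R$ adaptive parity queries, the distributions of its output under the null and planted laws are within $o(1)$ in total variation. The bound is uniform in $G$ and in the algorithm.*

*Proof.* We first treat algorithms that read single signs, allowing them a stronger signal. Replace $\theta$ by $2\theta$ in the planted law, and consider a decision tree that reads a set $I$ of at most $n^{1-\rho}$ signs.

Call a set of edges *even* if it has even degree at every vertex. Averaging over $\sigma$ shows that the likelihood ratio of a leaf is $1+Z$, where
$$
Z=\sum_{\emptyset\ne X\subset I\setminus F,\ X\text{ even}}(2\theta)^{|X|}J_X.
$$
Let $Y$ be the sum of $\tau^{|X|}$ over the same sets. An even set is an edge-disjoint union of cycles, so
$$
1+Y\le\exp\Big(\sum_{C\subset I\setminus F}\tau^{|C|}\Big).
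$$
By the definition of $F$, cycles of length at most $K$ contribute at most $|I|n^{-1+\rho/2}\le n^{-\rho/2}$ to the exponent. By (3), $\|A_I\|\le3\sqrt d$. Since $3\tau\sqrt d\le d^{-1/4}/2$, the longer cycles contribute at most
$$
\sum_{k>K}\tau^k\operatorname{tr}A_I^k\le n\sum_{k>K}(d^{-1/4}/2)^k\le1/n.
$$
Thus $Y\le3n^{-\rho/2}$ at every leaf.

Apply Proposition 7 with $a_X=(2\theta)^{|X|}$ and $t_X=\tau^{|X|}$ for nonempty even sets avoiding $F$, and with $a_X=t_X=0$ otherwise. We have $9(2\theta)^4/\tau=1/(2d)$. By (4),
$$
\mathbb E(Z^4/Y)\le\exp\Big(\sum_C(2d)^{-|C|}\Big)\le\log n
$$
under the null law. Hence $\mathbb EZ^4\le3n^{-\rho/2}\log n$, and the total variation distance $\mathbb E|Z|/2$ is $o(1)$. Conditioning on internal randomness extends this to randomized trees.

We now reduce parity queries to single signs. Let $J'$ follow either the null law or the planted law with parameter $2\theta$. Let $D$ contain each edge independently with probability $1/2$. Obtain $J$ from $J'$ by replacing the signs in $D$ with fresh uniform signs. Then $J$ follows, respectively, the null law or the planted law with parameter $\theta$.

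Identify edge sets with vectors over $\mathbb F_2$. Let $W$ be the span of the queries so far, including the current one, and let $W_0$ consist of the members of $W$ that avoid $D$. A simulator that knows $D$ reads $J'$ on every edge belonging to a member of $W_0$. There are two cases.

- The restriction of the current query to $D$ lies in the span of the earlier restrictions. Its answer is then determined by earlier answers and the signs read.
- The restriction is linearly independent of the earlier ones. Its answer is then a fair coin, independent of $J'$ and the past.

In both cases the simulator can answer with the correct distribution.

The number of signs read is bounded as in the sampling lemma of Karger, Klein and Tarjan (1995). Under the null law, $J$ is independent of $D$, and hence so is the final space $W$. Let $\mathcal E_e$ be the event that some member of $W$ contains $e$ and avoids $D\setminus\{e\}$. This event is independent of whether $e\in D$. The edge $e$ is read exactly when $\mathcal E_e$ occurs and $e\notin D$. The expected number of edges read is therefore
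$$
\sum_e\mathbb P(\mathcal E_e,\ e\notin D)=\sum_e\mathbb P(\mathcal E_e,\ e\in D)\le\mathbb E\dim W\le R.
$$
The first inequality holds because members of $W$ that meet $D$ in distinct single edges are linearly independent.

Stop the simulator if it tries to read more than $n^{1-\rho}$ signs. Under the null law, this has probability at most $R/n^{1-\rho}=o(1)$. The first part of the proof applies to the stopped simulator. It shows that stopping is also unlikely under the planted law, and that the two output distributions are within $o(1)$. ∎

*Proof of Theorem 1.* By the choice of $d$, there is an absolute constant $c$ with $e^{-c/\epsilon}\le1/(2\sqrt d)$ for all $\epsilon\in(0,1)$. Suppose that, for arbitrarily large $B$, a procedure of cost at most $B^{2-\epsilon}$ decides (2) on the stated subclass. Run it on (5). By Proposition 4, its output distributions under the two laws are at distance at least $1/3-o(1)$.

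Proposition 5 replaces the procedure by an observer making $O(n^{2-3\rho})$ tests. Answer these tests with the algorithm of Proposition 6, and regard an abort as an additional output. The pair $(G,f)$ has the same distribution under both laws, and $f$ is independent of $J$ given $G$. We may thus apply Proposition 8 conditionally on $(G,f)$. It follows that an abort has probability $o(1)$ under the planted law too, and that the observer's two output distributions are within $o(1)$. This is a contradiction. ∎

## 6 Efficiency of two estimators

We first show that the exponent 2 is attained. For a chain in $\mathcal C(B)$, define
$$
h(u,v)=\left\{\frac{\pi_{U|V}(u|v)\,\pi_{V|U}(v|u)}{\psi(u)\,\omega(v)}\right\}^{1/2}.
$$
Draw $U_1,\dots,U_N$ from $\psi$ and $V_1,\dots,V_N$ from $\omega$, all independently. Let $\hat\lambda_1$ be the square of the second largest singular value of the matrix with entries $h(U_i,V_j)/N$. This takes $N^2$ operations.

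**Proposition 9.** *There is an absolute constant $c_1$ such that, for every chain in $\mathcal C(B)$ and every $N\ge9B\log(2N)$,*
$$
\mathbb E|\hat\lambda_1-\lambda_1|\le c_1\sqrt{B\log(2N)/N}.
$$

The proof is in Appendix B. By Markov's inequality, any fixed accuracy is attained with probability $2/3$ at cost $O(B^2\log^2B)$. Together with Theorem 1, this gives the following result.

**Corollary 10.** *Fix $\delta_0\in(0,1/2]$ and $\eta\in(0,e^{-c})$. Let $Q^*(B)$ be the least cost of deciding (2) on $\mathcal C(B)$. Then*
$$
2-\frac{c}{\log(1/\eta)}\le\liminf_{B\to\infty}\frac{\log Q^*(B)}{\log B}\le\limsup_{B\to\infty}\frac{\log Q^*(B)}{\log B}\le2.
$$

Now consider the power sum estimator of Qin, Hobert and Khare. Suppose that we wish to decide between $\lambda_1\le\beta$ and $\lambda_1\ge\alpha$, for fixed $0<\beta<\alpha<1$. Take $k=\lceil\log(2B/\beta)/\log(\alpha/\beta)\rceil$. In the first case $s_k-1\le B\beta^{k-1}\le\alpha^k/2$, and in the second $s_k-1\ge\alpha^k$.

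Each summand of their estimator costs $O(k)$ operations, lies in $[0,B]$ and has mean $s_k$. Its variance is therefore at most $Bs_k$. By Chebyshev's inequality, $O(B\alpha^{-2k})$ summands suffice, for a total cost of
$$
O(B^{\kappa}\log B),\qquad\kappa=1+\frac{2\log(1/\alpha)}{\log(\alpha/\beta)}.
$$

We have $\kappa<2$ exactly when $\beta<\alpha^3$. Power sums thus give a coarse estimate of the gap at subquadratic cost, so some restriction on $\eta$ in Theorem 1 is necessary. As $\alpha$ approaches $\beta$, the exponent $\kappa$ diverges. Corollary 10 shows that, for $\beta\ge1/2$, the best possible exponent tends to exactly 2. We have not determined the best exponent at a given $\eta$, and the constant $c$ supplied by our proof is large.

# Appendix

## A Proof of Proposition 6

**Proposition 6.** *For any observer making at most $Q=O(n^{2-3\rho})$ tests, there is a randomized algorithm that is given $(G,f)$, makes at most $R$ parity queries, and either answers all the observer's tests correctly or aborts. Under the null law, it aborts with probability $o(1)$.*

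*Proof.* Although the algorithm knows $(G,f)$, we keep track of a small part of this pair, which we call *revealed*. A path followed by the observer may be long enough to cover all of $G$, so only the ends of long paths will be revealed. The bookkeeping is a form of the graph folding of Stallings (1983).

**Charts.** A *chart* consists of a set of *named* vertices of $G$, a partial pairing $H\subset G$ of their ports, and a list of *threads*. A thread is a non-backtracking walk in $G$ that has more than $4L$ edges and begins and ends at named vertices. Only its length and the ports occupied by its two ends are revealed.

Below, "paired" and "unpaired" refer to $H$. Define
$$
\Phi=\#\{\text{thread ends}\}-\#\{\text{unpaired ports occupied by an end}\}\ge0.
$$
The chart is *clean* if $\Phi=0$, that is, if the ends occupy distinct unpaired ports.

The *skeleton* of a clean chart consists of the named vertices, the edges of $H$, and a separate new path for each thread, with the same length and ends. Attach infinite trees to the skeleton to obtain a $d$-regular graph $\Gamma$.

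Between tests, the algorithm holds a clean chart with connected skeleton, and coverings
$$
\phi:T\to\Gamma,\qquad g:\Gamma\to G,\qquad f=g\circ\phi.
$$
The map $\phi$ is revealed. The map $g$ fixes the named vertices and $H$, and sends each added path to its thread. The algorithm also knows the sign of each edge of $H$, and the product of signs along each thread. Initially, only vertex 1 is named, $\Gamma=T$ and $g=f$.

**Answering a test.** Let $a,b\in\Gamma$ be the images under $\phi$ of the two tested vertices. If $a=b$, the path between the tested vertices maps to a closed walk in $\Gamma$. Modulo 2, this walk consists of edges of $H$ and whole threads. Its product of signs is therefore known, and determines the answer.

If $a\ne b$, call the test a *probe*. If $g(a)\ne g(b)$, the answer is no. Otherwise call the probe a *hit*, and carry out the following steps.

1. Let $\Delta$ be the smallest connected subgraph of $\Gamma$ containing the skeleton, $a$ and $b$. Mark $a$, $b$ and the unnamed vertices of degree at least three in $\Delta$. There are at most four marked vertices. The named and marked vertices cut the part of $\Delta$ outside $H$ into paths. These are the untouched threads and at most six *new paths*. Reveal and name the images of the marked vertices, and reveal the end ports of the new paths. A new path with more than $4L$ edges becomes a thread. Every other new path is revealed in full: its vertices are named and its edges are added to $H$. Threads that were cut are removed from the list.

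2. To *advance* a thread end, reveal the edge at that end and the next port of the walk. Add the edge to $H$, name its endpoints, and remove the edge from the thread. While the chart is not clean, do the following. If some end occupies a paired port, advance it. Otherwise two ends share an unpaired port; advance both, and call this a *split*. After each such move, any thread whose length has fallen to $4L$ or less is revealed in full and removed. All choices follow a fixed rule based on the revealed data. The total length of the threads decreases, so this step terminates.

3. Build $\Gamma'$ from the new clean chart. Extend the map from its skeleton into $G$ to a covering $g':\Gamma'\to G$, uniformly at random. The revealed data define a map $\phi_0$ from $\Delta$ onto the new skeleton, with $g'\circ\phi_0=g$ on $\Delta$. Since $\Gamma$ consists of $\Delta$ with trees attached, $\phi_0$ extends uniquely to a covering $\phi':\Gamma\to\Gamma'$ with $g'\circ\phi'=g$. Reveal $\phi'$, and replace $(\Gamma,g,\phi)$ by $(\Gamma',g',\phi'\circ\phi)$.

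One parity query is made for each new thread and each new edge of $H$. The product along a shortened thread can be computed from known signs. After the update, the tested vertices have the same image under $\phi$, so the test can be answered.

The algorithm aborts in any of three situations:

- (i) The $r$th hit occurs.
- (ii) The number of splits reaches $120Lr$.
- (iii) $H$ violates $\|A_H\|\le3\sqrt d$ or the first inequality of (4).

At most $6r$ new paths are ever created. Revealing short paths and threads in full thus adds at most $24Lr$ edges to $H$. Every other edge of $H$ comes from a split. Hence $|H|\le144Lr$, the number of named vertices is $O(Lr)=o(n)$, and at most $R$ parity queries are made. By (3) and (4), situation (iii) never arises when $G$ is typical and $n$ is large.

By Proposition 2, it suffices to show that (i) and (ii) have probability $o(1)$ when $G$ is uniform on $\mathcal G$ and $J$ is uniform. We assume this from now on. Generate $J$ by assigning a sign to every possible pair of ports, independently of $G$. Fix these signs and the observer's randomness. We may assume that the observer is defined, and makes at most $Q$ tests, for every sequence of answers.

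**Scripted runs.** Negative answers complicate the conditional law of $G$. We remove them by a union bound.

A *script* consists of at most $r$ test numbers and a sequence of $6r$ signs. A *scripted run* differs from the real run in three ways:

- A probe whose number is not listed is answered no, without examining $g$.
- The run stops if a listed test is not a hit.
- The products along new threads are read from the script.

Until it ends or aborts, the real run coincides with the run of some script.

In a fixed scripted run, the following holds conditionally on everything revealed.

$(*)$ *The pairing $G$ and the threads are jointly uniform over all configurations that have $G\in\mathcal G$ and agree with the chart. Between tests, $g$ is a uniformly random extension of its restriction to the skeleton.*

This is true initially, and unlisted tests reveal nothing. In Step 1, the number of locally injective extensions from the skeleton to $\Delta$ depends only on vertex degrees. Hence $(G,g|_\Delta)$ is uniform. Steps 1 and 2 condition this uniform law on the values of specified vertices, ports and edges, leaving exactly the constraints recorded in the new chart.

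In Step 3, condition also on $G$, $g|_\Delta$ and $g'$. Then $g$ is a uniform extension of $g|_\Delta$, so $\phi'$ is a uniform extension of $\phi_0$. This law depends only on revealed data. Revealing $\phi'$ therefore leaves the conditional law of $(G,g')$ unchanged. This proves $(*)$.

There are at most $6r$ threads. By Proposition 3(a), the number of ways to realize them is the same for all completions $G\in\mathcal G$ of $H$, up to a factor $1+o(1)$. Proposition 3(b) now gives the following, as long as the run has not aborted.

$(**)$ *The conditional law of $G$ is at most twice the law of a uniform completion of $H$.*

**The probability of a hit.** We claim that each listed probe in a scripted run is a hit with conditional probability at most
$$
q=L^5/n. \tag{6}
$$

The graph $\Delta$ and its new paths are determined before anything further is revealed. Let $\mathcal F\subset\Delta$ consist of the marked vertices and the new paths with at most $L$ edges. A thread is cut into at most three pieces, one of which has more than $L$ edges. Hence $\mathcal F$ is a forest with at most $6L$ edges. It contains $a$ and $b$, and none of its components has two named vertices.

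Condition on the ports used by $\Delta$ at named vertices. They are distinct and unpaired, and this conditioning does not affect the law of $G$. Given $G$, Proposition 3(a) shows that all admissible locally injective maps of $\mathcal F$ have the same number of extensions to $\Delta$, up to a factor $1+o(1)$.

By $(**)$, at the cost of a factor $2+o(1)$, we may therefore use the following model. The pairing $G$ is a uniform completion of $H$. The components of $\mathcal F$ are mapped independently, choosing uniformly among unused ports at each step. A component starts from its named vertex if it has one, and from a uniform vertex otherwise.

Explore this map one vertex at a time, placing the named vertices first and growing each component outward. Stop at the first *coincidence*, when two vertices of $\mathcal F$ receive the same image. A hit requires a coincidence. Up to and including that step, each edge is explored from a port not yet used in the exploration. If this port is unpaired, its mate is uniform among at least $m'-12L-1$ ports, where $m'=m-2|H|$.

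Compare this with an *ideal* exploration, in which every such mate is drawn independently and uniformly from all $m'$ unpaired ports. The likelihood ratio of the stopped explorations is at most
$$
\{m'/(m'-12L-1)\}^{6L}=1+o(1).
$$
It thus suffices to bound the probability of a coincidence in the ideal exploration.

There, crossing an edge and choosing a different port at a vertex are both symmetric stochastic transitions on ports. Call the ideal exploration of a tree *stationary* if it starts at a uniform vertex. In that case every vertex has a uniform image, and every path maps to an ideal non-backtracking walk started at a uniform port.

Deleting the named vertices splits $\mathcal F$ into *branches*, whose ideal explorations are independent. Each branch is either stationary or entered through a uniform unpaired port. Its law is therefore at most $m/m'\le2$ times the stationary law. Two vertices in different branches, or a vertex of a branch and a named vertex, consequently coincide with probability at most $2/n$. Two named vertices never coincide.

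Suppose that the first coincidence is between two given vertices of one branch, at distance $\ell\le6L$. If the path between them uses only edges of $H$, it traces a cycle of $H$. Since (iii) has not occurred, the stationary probability of this is at most
$$
\sum_{C\subset H,\ |C|=\ell}\frac{2\ell}{m(d-1)^{\ell-1}}\le\frac{2L^2}{n}.
$$
Otherwise the path leaves through an unpaired port. Given the path up to the first such step, each arrival port has probability at most $2/m$. Later transitions are doubly stochastic and preserve this bound. The path then ends at its starting vertex with probability at most $2/n$.

Summing over the $O(L^2)$ pairs of vertices of $\mathcal F$ gives $O(L^4/n)$. This proves (6) for large $n$.

**The number of splits.** Call a split *good* if the new edge leads to a previously unnamed vertex and the two ends continue through different ports. By $(**)$, the first requirement fails with probability $o(1)$. By $(*)$ and Proposition 3(a), the second fails with probability $\{1+o(1)\}/(d-1)$, even when both ends belong to one thread. In a scripted run, each split is therefore bad with conditional probability at most $2/d\le2^{-12}$.

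Now follow $\Phi$. Creating a thread or adding an edge to $H$ increases it by at most 2. Removing a thread, or advancing an end from a paired port, does not increase it. All moves other than splits thus increase $\Phi$ by at most $12r+48Lr\le60Lr$ in total.

A bad split increases $\Phi$ by at most 2. A good split replaces one occupied unpaired port by two, and so decreases $\Phi$ by 1. If $t=120Lr$ splits occur and $t'$ of them are bad, then
$$
0\le60Lr+2t'-(t-t').
$$
This forces $t'\ge t/6$, which has probability at most $2^t(2^{-12})^{t/6}=2^{-t}$ in any scripted run.

**The union bound.** Summing (6) over scripts, the real run aborts through (i) with probability at most
$$
\binom Qr64^rq^r\le(64eQq/r)^r=\{O(L^5n^{-\rho})\}^r=o(1).
$$
It aborts through (ii) with probability at most
$$
(Q+1)^r\,64^r\,2^{-120Lr}=o(1).
$$
Both bounds are uniform in the signs and the observer's randomness that were fixed above. ∎

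## B Proof of Proposition 9

**Proposition 9.** *There is an absolute constant $c_1$ such that, for every chain in $\mathcal C(B)$ and every $N\ge9B\log(2N)$,*
$$
\mathbb E|\hat\lambda_1-\lambda_1|\le c_1\sqrt{B\log(2N)/N}.
$$

*Proof.* Let $z_1,\dots,z_N$ be vectors in a Hilbert space, and let $\varepsilon_i$ be independent uniform signs. Rudelson's (1999) inequality, applied in the span of these vectors, gives
$$
\mathbb E\Big\|\sum_i\varepsilon_i\,z_i\otimes z_i\Big\|\le c_2\sqrt{\log(2N)}\,\max_i\|z_i\|\,\Big\|\sum_iz_i\otimes z_i\Big\|^{1/2}
$$
for an absolute constant $c_2$. Suppose now that the $z_i$ are bounded and iid, with $\Sigma=\mathbb E(z_1\otimes z_1)$. Put
$$
x=\mathbb E\Big\|\frac1N\sum_iz_i\otimes z_i-\Sigma\Big\|,\qquad t=\frac{4c_2^2\log(2N)}N\,\mathbb E\max_i\|z_i\|^2.
$$
Symmetrization and Cauchy–Schwarz give $x^2\le t(\|\Sigma\|+x)$, and hence
$$
x\le\sqrt{t\|\Sigma\|}+t. \tag{7}
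$$

By (1), we have $h\le B$, and
$$
\int h^2(u,v)\psi(u)\,\mu(du)\le B,\qquad\int h^2(u,v)\omega(v)\,\nu(dv)\le B.
$$
First take $z_j=h(\cdot,V_j)\in L^2(\psi)$. Since $h=\pi_{U,V}/\sqrt{\pi_U\pi_V\psi\omega}$, multiplication by $\sqrt{\pi_U/\psi}$ is a unitary equivalence between $P$ and $\Sigma$. By (7), the operator $\Sigma_1=N^{-1}\sum_jz_j\otimes z_j$ satisfies
$$
\mathbb E\|\Sigma_1-\Sigma\|=O\big(\sqrt{B\log(2N)/N}\big).
$$
In particular, $\mathbb E\|\Sigma_1\|=O(1)$.

Next condition on the $V_j$, and take
$$
y_i=N^{-1/2}\big(h(U_i,V_j)\big)_{j=1}^N\in\mathbb R^N.
$$
The conditional mean of $y_i\otimes y_i$ is the Gram matrix of the vectors $z_j/\sqrt N$. It has the same nonzero eigenvalues as $\Sigma_1$. The second largest eigenvalue of $N^{-1}\sum_iy_i\otimes y_i$ is $\hat\lambda_1$.

Given $U_i$ alone, $\|y_i\|^2$ is an average of $N$ iid variables in $[0,B^2]$ with mean at most $B$. Chernoff's bound gives
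$$
\mathbb P(\|y_i\|^2>2B)\le e^{-N/(3B)}\le(2N)^{-3},
$$
so $\mathbb E\max_i\|y_i\|^2\le3B$. Apply (7) conditionally on the $V_j$, and average using Cauchy–Schwarz. The expected error of this second approximation is again $O(\sqrt{B\log(2N)/N})$. The result follows by applying Weyl's inequality to each of the two approximations. ∎
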